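# What Is a Learned Proximal Regularizer Worth When the Kernel Is Also Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaProx meta-learns both a kernel and the center of a proximal regularizer. A learned kernel can include the center as a feature, so it is unclear what the center adds. We show that the answer depends on the loss. For the square loss, $n$ support samples and normalized labels, the largest possible reduction in risk is $(\ln n-\ln\ln n+\mathcal O(1))/n$. For the logistic loss, it stays above a positive constant for every $n$, even against the best of all kernels. In a broad class of analytic margin losses, the reduction vanishes with $n$ if and only if the loss is quadratic.

## 1 Introduction

Meta-learning uses past tasks to configure a base learner for new tasks with few labels. A regularized base learner can store this experience in two places. One is the kernel, which R2D2 [3] and MetaOptNet [10] learn while keeping a Tikhonov regularizer centered at zero. The other is the center of the regularizer, which Denevi et al. [4, 5] learn while keeping the kernel fixed.

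MetaProx, proposed by Jiang, Kwok and Zhang [8], learns both. It outperforms MetaOptNet in their experiments, and they attribute this to the center $f_\theta$. However, a zero-centered learner can append $f_\theta$ to its features and estimate one more coefficient from the support set. This suggests that the center saves one parameter, and so should be worth $\mathcal O(1/n)$ for any smooth loss.

In this paper, we ask how much the center lowers the risk when both learners use their best kernels. The parameter count fails in two ways. For the square loss, the worst case is larger by a factor of $\ln n$, and we determine its two leading terms. For the logistic loss, and for a broad class of other non-quadratic losses, the worst case does not tend to zero at all.

**Notations.** For operators, $\|\cdot\|$ is the spectral norm and $\operatorname{tr}$ is the trace. $v\otimes v$ is the operator $w\mapsto\langle v,w\rangle v$. The $L^r$ norm of a random variable is $\|\cdot\|_r$. The Lambert function $W(n)$ solves $We^W=n$, and satisfies $W(n)=\ln n-\ln\ln n+o(1)$.

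## 2 Related Work

An *environment* consists of an input distribution $\rho$ and a distribution $p(\tau)$ over tasks, both on standard Borel spaces. A task specifies the law of the label given the input. Given $\tau$, the support set $S=\{(x_i,y_i)\}_{i=1}^n$ and the query $(x_0,y_0)$ are i.i.d., with $x_i\sim\rho$. For a kernel $\mathcal K$ with reproducing kernel Hilbert space $\mathcal H$, the MetaProx base learner is

$$f_S=\operatorname*{argmin}_{f\in f_\theta+\mathcal H}\ \sum_{i=1}^n\ell(f(x_i),y_i)+\frac12\|f-f_\theta\|_{\mathcal H}^2. \tag{1}$$

The regularization weight is absorbed into $\mathcal K$. With $R_n(f_\theta,\mathcal K)=\mathbb E\,\ell(f_S(x_0),y_0)$, define

$$R_n^{\rm prox}=\inf_{f_\theta,\mathcal K}R_n(f_\theta,\mathcal K),\qquad R_n^{\rm tik}=\inf_{\mathcal K}R_n(0,\mathcal K),\qquad \Delta_n=R_n^{\rm tik}-R_n^{\rm prox}.$$

The infima range over all measurable centers and positive semidefinite kernels, which may depend on the environment and on $n$. Our lower bounds use finite input sets. There, every kernel comes from a finite embedding, and adding an arbitrarily small multiple of the identity ensures $f_\theta\in\mathcal H$, as required in [8].

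For a fixed kernel, the benefit of a learned center is established in [4, 5]. Saunshi et al. [12] show that a learned initialization of a linear model cannot replace a learned representation. We study the converse replacement. For Gaussian processes, Fortuin et al. [7] argue that learning the mean can be better than learning the kernel, and Wu [13] compares such designs empirically. However, to our knowledge, the largest possible value of $\Delta_n$ has not been studied for any loss.

For the square loss, the two optimal learners are known from best linear prediction. The centered one uses the task mean and covariance [1, 9], and the uncentered one uses the task second moment [2]. We bound their difference by the residual of a random subspace. In the noise-free case, Rudi et al. [11] bound that residual by $81\ln(n/\delta)/n$ with probability $1-\delta$, so its order is known. Our sharp bound uses a convex trace potential. Related analyses of successive random projections appear for randomly pivoted Cholesky [6, 14], and [14] also uses convex functions of the residual. None of these works addresses the lower bound over all kernels that we need for non-quadratic losses.

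## 3 The Value of a Learned Center

### 3.1 Proximal versus Tikhonov Regularization

We begin with the square loss $\ell(\hat y,y)=(\hat y-y)^2$. Proofs are deferred to the appendix.

**Assumption 1** (Constant noise level). *$\mathbb Ey^2<\infty$, and the noise $\xi=y-\mathbb E[y\mid x,\tau]$ satisfies $\mathbb E[\xi^2\mid x]=\sigma^2$ for a constant $\sigma\ge0$.*

Let $g_x\in L^2(p)$ be the function $\tau\mapsto\mathbb E[y\mid x,\tau]$, and let $\mathbf 1\in L^2(p)$ be the constant function. In the space $L^2(p)\oplus\mathbb R^n$, put

$$v_i=g_{x_i}+\sigma e_i,\qquad \Sigma=\mathbb E_{x\sim\rho}\,[g_x\otimes g_x].$$

Let $Q_k$ be the projection onto the orthogonal complement of $v_1,\dots,v_k$, and let $\Sigma_k=Q_k\Sigma Q_k$. The next proposition restates best linear prediction in this notation.

**Proposition 1.** *Under Assumption 1, $R_n^{\rm tik}$ is the least risk of any predictor linear in the support labels, and $R_n^{\rm prox}$ is the least risk of any predictor affine in them. Moreover,*

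$$R_n^{\rm tik}=\sigma^2+\mathbb E\operatorname{tr}\Sigma_n,\qquad \Delta_n=\mathbb E\langle\mathbf u,\Sigma_n\mathbf u\rangle,$$

*where $\mathbf u=Q_n\mathbf 1/\|Q_n\mathbf 1\|$, and $\mathbf u=0$ if $Q_n\mathbf 1=0$.*

In the Gaussian linear model of [8, Section 3.1], the center is worth at most one sample and a small factor.

**Proposition 2.** *Let $x\sim\mathcal N(0,I_d)$ and $y=x^\top w_\tau+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$ and $\mathbb E\|w_\tau\|^2<\infty$. For $n\ge3$,*

$$R_n^{\rm tik}\le\frac{n-1}{n-2}\,R_{n-1}^{\rm prox}.$$

*The factor is optimal, and no finite factor works with $R_n^{\rm prox}$ on the right.*

### 3.2 Square Loss

For arbitrary inputs, we use the following supermartingale inequality. Let $h_j(t)=t(1-t)^{-j}$.

**Lemma 1.** *Suppose Assumption 1 holds and $\sup_x\mathbb E[y^2\mid x]<1$. For integers $j\ge0$ and $0\le k<n$,*

$$\mathbb E[\operatorname{tr}h_{j+1}(\Sigma_{k+1})\mid x_1,\dots,x_k]\le\operatorname{tr}h_j(\Sigma_k).$$

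**Theorem 1.** *Suppose Assumption 1 holds and $\mathbb E[y^2\mid x]\le1$ for all $x$. For $0\le k<n$,*

$$\Delta_n\le(1-\Delta_n)^{n-k}\,(R_k^{\rm tik}-\sigma^2).$$

*In particular, $\Delta_n\le\delta_n\le W(n)/n$, where $\delta_n\in(0,1)$ solves $\delta=(1-\delta)^n$.*

The bound depends neither on the dimension nor on the complexity of the center. Since $\delta_2\approx0.38$ and $\delta_5\approx0.25$, it leaves room for substantial gains at the sample sizes used in [8]. It is also nearly attained.

**Theorem 2.** *Let $\Delta_n^*$ be the supremum of $\Delta_n$ over the environments in Theorem 1. Then $\Delta_1^*=1/2$, and*

$$W(n)-3-o(1)\le n\Delta_n^*\le W(n).$$

*If the labels are restricted to $\{\pm1\}$, the supremum is $(1+o(1))\ln n/n$.*

### 3.3 Margin Losses

Now let $y\in\{\pm1\}$ and $\ell(\hat y,y)=\varphi(y\hat y)$.

**Assumption 2** (Regular margin loss). *(i) $\varphi\in C^3$ and $0<\varphi''\le\beta$; (ii) $\varphi'(0)<0$ and $\inf\varphi=0$; (iii) for some $r\in[1,2]$, $\varphi(t)+\varphi(-t)=\Theta(|t|^r)$ as $|t|\to\infty$.*

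This covers the square loss $(1-t)^2$. It also covers the logistic loss $\ln(1+e^{-t})$, which is the two-class cross-entropy. Let $m=\sup\{t:\varphi'(t)<0\}\in(0,\infty]$, and let $R_n^{\rm Bayes}$ be the least risk of any learning rule.

**Theorem 3.** *Suppose Assumption 2 holds and $\varphi$ is not a quadratic polynomial on $(0,m)$. Consider environments that satisfy Assumption 1 and have finitely many equally likely inputs.*

*(i) There is $c>0$, depending only on $\varphi$, such that for every $n\ge1$ some such environment has $\Delta_n\ge c$.*

*(ii) For every $C>0$ and all sufficiently large $n$, some such environment has $\Delta_n>C\,(R_n^{\rm prox}-R_n^{\rm Bayes})$.*

Thus the center can remove almost all of the excess risk left by the best kernel. Combining Theorems 2 and 3 gives a dichotomy.

**Corollary 1.** *Let $\varphi$ be real-analytic and satisfy Assumption 2. Consider the supremum of $\Delta_n$ over binary environments satisfying Assumption 1. It is $\Theta(\ln n/n)$ if $\varphi$ is quadratic, and bounded away from zero otherwise.*

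## 4 Extremal Environments

### 4.1 Few-shot Regression

**Environment.** Take a finite input set with probabilities $\rho_x$, and a unit vector $\mu$ with nonzero entries. A task is a noise-free label vector $Y$ with $\mathbb EYY^\top=I$ and $\mu^\top Y=1$. One example is $Y\sim\mathcal N(\mu,I-\mu\mu^\top)$.

**Results.** The $g_x$ are orthonormal, and $\mathbf 1=\sum_x\mu_xg_x$. Let $U$ be the set of inputs missing from the support set. Proposition 1 gives

$$\Delta_n=\mathbb E\,\frac{\sum_{x\in U}\rho_x\mu_x^2}{\sum_{x\in U}\mu_x^2},\qquad\text{with }0/0=0. \tag{2}$$

The center is therefore worth one unseen input. By the coupon collector effect, this input can have probability near $\ln n/n$.

### 4.2 Few-shot Classification

**Environment.** Let $\psi=-\varphi'$, and for $|t|<m$ let

$$q(t)=\frac{\psi(-t)}{\psi(t)+\psi(-t)}.$$

The score $t$ is optimal when the label is $+1$ with probability $q(t)$. Fix $0<F<T<m$, a small $\epsilon\ne0$, and $\lambda>0$ with $1/\lambda$ an integer. There are $N=n/\lambda$ equally likely inputs and two equally likely types of task.

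- **Type 1:** $\Pr(y=1\mid x)=q(\epsilon)+\gamma\zeta_x$. The $\zeta_x$ are independent uniform signs, and $\gamma\in(0,1/2)$ satisfies $2\gamma^2=q(F)-1/2$.
- **Type 2:** $\Pr(y=1\mid x)=q(T)$ for all $x$.

Assumption 1 holds by symmetry between inputs.

**Results.** With suitable parameters, MetaProx is nearly Bayes optimal using a constant center. The obstruction for the zero-centered learner is the symmetry of its kernel matrix $K$. The optimality condition for (1) is $f=f_\theta+K\alpha$, where $\alpha_x=\sum_{i:x_i=x}y_i\psi(y_if_x)$. When $f_\theta=0$, the solutions for any two support sets satisfy

$$\alpha^\top f'=\alpha'^\top f. \tag{3}$$

This is the analogue of Maxwell–Betti reciprocity in mechanics. The kernel does not appear in (3), so averaging it over coupled support sets constrains all kernels at once. Appendix E constructs two couplings whose constraints no nearly optimal learner can satisfy together.

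## 5 Conclusion

We determined what the MetaProx center adds to an optimally learned kernel. Its worst-case value is about $\ln n/n$ for the square loss, and at least a constant for the logistic loss. The results concern population risk, i.i.d. support sets, and centers that do not depend on the support set. They do not measure effects on optimization or on the number of training tasks needed. The constant in Theorem 3 is small and not optimized, and the hinge loss remains open.

## Appendix

### A Proof of Proposition 1

Condition on the inputs. For any coefficients $b,c_1,\dots,c_n$,

$$\mathbb E\Big(y_0-b-\sum_ic_iy_i\Big)^2=\sigma^2+\Big\|g_{x_0}-b\mathbf 1-\sum_ic_iv_i\Big\|^2.$$

The minimum with $b=0$ is $\sigma^2+\|Q_ng_{x_0}\|^2$. Allowing any $b$ lowers it by $\langle\mathbf u,g_{x_0}\rangle^2$.

With support inputs $X$ and labels $\mathbf y$, the learner (1) predicts

$$f_\theta(x_0)+\mathcal K(X,x_0)^\top\big(\mathcal K(X,X)+\tfrac12I\big)^{-1}(\mathbf y-f_\theta(X)).$$

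This is affine in $\mathbf y$, and linear if $f_\theta=0$.

Put $M(x,x')=\langle g_x,g_{x'}\rangle$ and $\mu(x)=\langle\mathbf 1,g_x\rangle$. Suppose $\sigma>0$. The choice $f_\theta=0$, $\mathcal K=M/(2\sigma^2)$ solves the normal equations of the linear problem. The choice $f_\theta=\mu$, $\mathcal K(x,x')=(M(x,x')-\mu(x)\mu(x'))/(2\sigma^2)$ solves those of the affine problem.

If $\sigma=0$, replace $1/(2\sigma^2)$ by $t\to\infty$. The ridge residuals converge to the projection residuals and have norm at most $\|g_{x_0}\|$, so dominated convergence applies. Averaging over the inputs gives both formulas. ∎

### B Proof of Proposition 2

Let $r_k(C)$ be the least risk of a linear predictor with $k$ samples when $\mathbb Ew_\tau w_\tau^\top=C$. It is an infimum of functions monotone in the positive semidefinite order, so it is monotone. By rotation invariance, it depends only on the eigenvalues of $C$.

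Now let $C$ be the covariance of $w_\tau$, so that $R_k^{\rm prox}=r_k(C)$. Rotate so that $\mathbb Ew_\tau$ lies along the first axis, and write $w_\tau=(w_1,w')$. The second moment $C'$ of $w'$ is a principal submatrix of $C$. Eigenvalue interlacing gives

$$\bar r:=r_{n-1}(0\oplus C')\le R_{n-1}^{\rm prox}.$$

Let $\mathbf a$ be the first column of the design matrix. Rotate the $n$ samples by an orthogonal matrix that depends only on $\mathbf a$ and maps it to $\|\mathbf a\|e_1$. The other columns and the noise keep their joint law, and are independent of $\mathbf a$.

Rotated samples $2,\dots,n$ do not involve $w_1$. They give a linear estimate $\hat w'$ with $\sigma^2+\mathbb E\|\hat w'-w'\|^2=\bar r$. The first rotated label is $\tilde y=\|\mathbf a\|w_1+\tilde x^\top w'+\tilde\xi$. Set $\hat w_1=(\tilde y-\tilde x^\top\hat w')/\|\mathbf a\|$. By independence,

$$\mathbb E(\hat w_1-w_1)^2=\bar r\,\mathbb E\|\mathbf a\|^{-2}=\frac{\bar r}{n-2}.$$

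The resulting predictor is linear in the labels and has risk $\bar r(n-1)/(n-2)$. This proves the inequality.

For a single task $w$ and $\sigma>0$, we have $R_{n-1}^{\rm prox}=\sigma^2$ and

$$R_n^{\rm tik}=\sigma^2+\mathbb E\frac{\sigma^2\|w\|^2}{\sigma^2+\|w\|^2\|\mathbf a\|^2}\longrightarrow\frac{n-1}{n-2}\,\sigma^2\quad\text{as }\|w\|\to\infty.$$

Finally, let $\sigma=0$, let $C$ have rank $n$, and let $\mathbb Ew_\tau$ lie outside its range. The second moment has rank $n+1$, so $R_n^{\rm prox}=0<R_n^{\rm tik}$. ∎

### C Proofs of Lemma 1 and Theorem 1

**Lemma 1.** The hypothesis gives $\|\Sigma\|\le\operatorname{tr}\Sigma<1$ and $\|v_i\|\le1$. Write $h=h_{j+1}$, which is nonnegative and convex on $[0,1)$, with $h(0)=0$.

Let $w=Q_kv_{k+1}/\|Q_kv_{k+1}\|$, with $w=0$ if the denominator vanishes. Then

$$\Sigma_{k+1}=(I-w\otimes w)\Sigma_k(I-w\otimes w).$$

Take an orthonormal basis $(b_i)$ of $w^\perp$ consisting of eigenvectors of $\Sigma_{k+1}$. Jensen's inequality gives

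$$\operatorname{tr}h(\Sigma_{k+1})=\sum_ih(\langle b_i,\Sigma_kb_i\rangle)\le\sum_i\langle b_i,h(\Sigma_k)b_i\rangle=\operatorname{tr}h(\Sigma_k)-\langle w,h(\Sigma_k)w\rangle.$$

We have $h(\Sigma_k)=Q_kh(\Sigma_k)Q_k\succeq0$. Also $h(\Sigma_k)e_{k+1}=0$, because $Q_ke_{k+1}=e_{k+1}$ and $\Sigma e_{k+1}=0$. Since $\|Q_kv_{k+1}\|\le1$,

$$\langle w,h(\Sigma_k)w\rangle\ge\langle v_{k+1},h(\Sigma_k)v_{k+1}\rangle=\langle g_{x_{k+1}},h(\Sigma_k)g_{x_{k+1}}\rangle.$$

The conditional mean of the last term is $\operatorname{tr}(h(\Sigma_k)\Sigma_k)$. The lemma follows from $(1-t)h_{j+1}(t)=h_j(t)$. ∎

**Theorem 1.** Scaling the labels by a factor increasing to $1$, we may assume the hypothesis of Lemma 1. Proposition 1 gives $\Delta_n\le\mathbb E\|\Sigma_n\|$. Since $h_{n-k}$ is nonnegative, increasing and convex, iterating the lemma yields

$$h_{n-k}(\Delta_n)\le\mathbb E\operatorname{tr}h_{n-k}(\Sigma_n)\le\mathbb E\operatorname{tr}\Sigma_k=R_k^{\rm tik}-\sigma^2.$$

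For $k=0$ the right side is at most $1$, so $\Delta_n\le\delta_n$. Finally, $\delta_n\le e^{-n\delta_n}$ implies $n\delta_n\le W(n)$. ∎

### D Proof of Theorem 2

The upper bounds follow from Theorem 1. For $n=1$, two equally likely inputs in (2) give $\Delta_1=1/2=\delta_1$.

Consider a group of $N'$ inputs, each of probability $a$. The number of unseen inputs in the group has mean $\Lambda=N'(1-a)^n$. Its variance is at most $\Lambda$, since $(1-2a)^n\le(1-a)^{2n}$. By Chebyshev's inequality, all inputs in the group are seen with probability at most $1/\Lambda$.

**Real labels.** Let $W=W(n)$ and $J=\lfloor W/4\rfloor$. For $1\le j\le J$, group $j$ has $\lfloor2^{-j}/a_j\rfloor$ inputs, each of probability $a_j=(W-2j)/n$. One further input carries the remaining mass.

Uniformly in $j$, we have $2^{-j}/a_j\ge2^{-j}e^W\to\infty$ and $(1-a_j)^n=(1+o(1))e^{2j-W}$. Hence, for large $n$,

$$\Lambda_j\ge(1-o(1))(e^2/2)^j\ge3^j.$$

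Let $j^*$ be the first group with an unseen input, or $\infty$ if there is none. Then $\Pr(j^*>j)\le3^{-j}$ for $0\le j\le J$. Take $\mu_x\propto t^j$ on group $j$, and $\mu_x\propto t^{J+1}$ on the further input. Letting $t\to0$ in (2) gives

$$n\Delta_n^*\ge\mathbb E\big[(W-2j^*)1_{\{j^*\le J\}}\big]\ge W(1-3^{-J})-2\sum_{j\ge0}3^{-j}=W-3-o(1).$$

**Binary labels.** Let $N$ be the largest perfect square at most $n/(\ln n-2\ln\ln n)$, and take $N$ equally likely inputs. Draw $Y$ uniformly from the sign vectors with sum $\sqrt N$. These exist because $N$ and $\sqrt N$ have the same parity.

Expanding $\mathbb E(\sum_xY_x)^2=N$ and using symmetry gives $\mathbb EYY^\top=I$. Thus (2) applies with $\mu_x=N^{-1/2}$, and $\Delta_n=\Pr(U\ne\emptyset)/N$. Here $\Lambda=(1+o(1))\ln n$, so $\Delta_n=(1+o(1))\ln n/n$. ∎

### E Proofs of Theorem 3 and Corollary 1

**Step 1: Properties of the loss.** The function $\psi$ is strictly decreasing and $\beta$-Lipschitz. Smoothness and nonnegativity of $\varphi$ give $\psi^2\le2\beta\varphi$. Convexity and Assumption 2(iii) give $|\psi(t)|=\mathcal O(1+|t|^{r-1})$. The map $q:(-m,m)\to(0,1)$ is a $C^2$ bijection with $q'>0$ and $q(-t)=1-q(t)$.

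Put

$$L_t(u)=q(t)\varphi(u)+(1-q(t))\varphi(-u),\qquad D_t(u)=L_t(u)-L_t(t),\qquad\omega(d)=\min(d^2,|d|^r).$$

Since $L_t'(t)=0$, Assumption 2 gives

$$c_1\,\omega(u-t)\le D_t(u)\le\tfrac\beta2(u-t)^2, \tag{4}$$

where $c_1>0$ is uniform for $t$ in a compact subset of $(-m,m)$. As $t\uparrow m$, $L_t(t)\to0$, because $q(t)\to1$ and $\inf\varphi=0$. We also use

$$\omega(d+d')\le4\omega(d)+4\omega(d'),\qquad\max(|d|,|d|^r)\le\sqrt{\omega(d)}+\omega(d).$$

Let $c_0=2q'(0)$. For $F\in(0,m)$, write $\psi_0=\psi(F)>0$ and $\psi_1=\psi'(F)<0$, and define

$$a_1=c_0\psi_0+\frac{\psi_0\psi_1}{\psi_0-F\psi_1}.$$

This vanishes exactly when $(1-c_0F)\psi'(F)=-c_0\psi(F)$. If that held for every $F\in(0,m)$, then $1-c_0F$ would never vanish there, and $\psi(F)/(1-c_0F)$ would be constant. Then $\varphi$ would be quadratic on $(0,m)$. So we can fix $F$ with $a_1\ne0$. For the logistic loss, $F=2$ works.

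**Step 2: Parameters and states.** Use the environment of Section 4.2, with parameters chosen in this order:

1. $|\epsilon|$ is small and $a_1\epsilon<0$.
2. $T\in(F,m)$ satisfies $L_T(T)\le\epsilon^4$.
3. $\lambda$ is small.
4. $n$ is large.

Constants in $\mathcal O(\cdot)$ depend only on $\varphi$ and $F$. Those in $\mathcal O_\epsilon(\cdot)$ may also depend on $\epsilon$ and $T$. Terms $o(1)$ tend to zero as $\lambda\to0$ with $\epsilon,T$ fixed, uniformly over kernels and over sufficiently large $n$. Write $z_1=\epsilon$, $z_2=T$ and $p_j=q(z_j)$.

The *state* $s_x=(k_+,k_-)$ counts the positive and negative support labels at $x$. Let $|s|=k_++k_-$, and abbreviate $(0,0),(1,0),(0,1)$ by $\circ,+,-$. The solution of (1) depends only on the state vector, and is characterized by

$$f=f_\theta+K\alpha,\qquad\alpha_x=A_{s_x}(f_x),\qquad A_s(u)=k_+\psi(u)-k_-\psi(-u). \tag{5}$$

Given the type $j$ and the support set, the probability of a positive query label at $x$ depends only on $s_x$. Call it $q(t_{j,s_x})$. Then $t_{2,s}=T$, $t_{1,\circ}=\epsilon$, and

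$$q(t_{1,+})=p_1+\gamma^2/p_1,\qquad q(t_{1,-})=p_1-\gamma^2/(1-p_1).$$

Hence $t_{1,\pm}=\pm F+\mathcal O(\epsilon)$. All $t_{1,s}$ lie in one compact subset of $(-m,m)$, since $|q(t_{1,s})-p_1|\le\gamma$.

Let $R^\circ\le R_n^{\rm Bayes}$ be the risk of the Bayes rule that is also told the type. Every learner has risk

$$R^\circ+\tfrac12(E_1+E_2),\qquad E_j=\mathbb E\Big[\frac1N\sum_xD_{t_{j,s_x}}(f_x)\ \Big|\ \text{type }j\Big]. \tag{6}$$

The *histogram* $H(s)$ is the fraction of inputs in state $s$. Given type $j$, the states of two distinct inputs converge, as $n\to\infty$, to independent draws from a law $\pi_j$. Under $\pi_j$, $|s|$ is Poisson with mean $\lambda$, and

$$\pi_j(+)=\lambda e^{-\lambda}p_j,\qquad\pi_j(-)=\lambda e^{-\lambda}(1-p_j).$$

Thus $H(s)\to\pi_j(s)$ in mean square. The third moment of $|s_x|$ is bounded in $n$, so

$$\mathbb E\sum_s(1+|s|^2)\,|H(s)-\pi_j(s)|\to0. \tag{7}$$

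**Step 3: MetaProx achieves $E_1+E_2=\mathcal O(\lambda\epsilon^2)$.** Let $\kappa=F/\psi_0$. Let $u_s(z)$ solve $u=z+\kappa A_s(u)$, and put $b_s(z)=A_s(u_s(z))$. Since $A_s$ is nonincreasing, $u_s$ is well defined, $C^2$, increasing and $1$-Lipschitz. Moreover, $b_s$ is nonincreasing and $|b_s(z)|\le|A_s(z)|$.

We have $u_\pm(0)=\pm F$ and $u_\pm'(0)=\psi_0/(\psi_0-F\psi_1)$. Therefore the function $a(z)=q(z)b_+(z)+(1-q(z))b_-(z)$ satisfies $a(\epsilon)=a_1\epsilon+\mathcal O(\epsilon^2)$. Also,

$$p_2b_+(T)^2+(1-p_2)b_-(T)^2\le2\beta L_T(T)\le2\beta\epsilon^4. \tag{8}$$

So $a(T)=\mathcal O(\epsilon^2)$, and hence $a(T)>a(\epsilon)$.

Let $G_j=\sum_s\pi_j(s)b_s(z_j)=\lambda a(z_j)+\mathcal O_\epsilon(\lambda^2)$. For small $\lambda$, $G_2>G_1$. Since $z_2>z_1$, there are $\nu>0$ and $\theta\in\mathbb R$ with $z_j=\theta+\nu G_j$ for both $j$. Choose

$$f_\theta\equiv\theta,\qquad K_{xx'}=\kappa1_{\{x=x'\}}+\nu/N.$$

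By (5), $f_x=u_{s_x}(\hat z)$, where $\hat z$ solves $\hat z=\theta+\nu\sum_sH(s)b_s(\hat z)$. Monotonicity of the $b_s$ gives

$$|\hat z-z_j|\le\nu\Big|\sum_s(H(s)-\pi_j(s))\,b_s(z_j)\Big|.$$

The right side is bounded uniformly in $n$, because $\sum_s|s|H(s)=\lambda$. By (7), it tends to zero in mean square under type $j$. Now (4) and (7) yield

$$\limsup_{n\to\infty}E_j\le\beta\sum_s\pi_j(s)\,(u_s(z_j)-t_{j,s})^2.$$

The state $\circ$ contributes zero. States with $|s|\ge2$ contribute $\mathcal O_\epsilon(\lambda^2)$. The states $\pm$ contribute $\mathcal O(\lambda\epsilon^2)$ for $j=1$, and $\mathcal O(\lambda\epsilon^4)$ for $j=2$ by (8). This proves the claim.

**Step 4: Estimates for a zero-centered learner.** Let $\eta=|\epsilon|^{3/2}$. Suppose, for a contradiction, that $f_\theta=0$ and some kernel achieves $E_1,E_2\le\lambda\eta$.

By Markov's inequality and (7), each type $j$ has a histogram $H_j$ of positive probability with two properties:

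- The excess in (6), conditioned on $H=H_j$, is at most $2\lambda\eta$.
- $\sum_s(1+|s|^2)|H_j(s)-\pi_j(s)|\le\lambda^2$.

Given $H_j$, the state vector is a uniformly random arrangement of that histogram. Let $V_{j,s}$ be the learner's score at a uniformly chosen input in state $s$ of this arrangement. Put $e_{j,s}=\mathbb ED_{t_{j,s}}(V_{j,s})$. Then

$$\sum_sH_j(s)\,e_{j,s}\le2\lambda\eta. \tag{9}$$

Define $\bar A_j=p_j\mathbb E\psi(V_{j,+})-(1-p_j)\mathbb E\psi(-V_{j,-})$. We draw three consequences from (9).

*(a) Inputs seen once, type 1.* Put $d_\pm=V_{1,\pm}\mp F$ and $\bar d=\mathbb Ed_++\mathbb Ed_-$. Since $H_1(\pm)\ge\lambda/3$, (4) and (9) give $\mathbb E\omega(d_\pm)=\mathcal O(\eta)$ and $\mathbb E|d_\pm|=\mathcal O(\sqrt\eta)$.

For all real $d$ and $d'$,

$$\psi(F+d)=\psi_0+\psi_1d+\mathcal O(\omega(d)), \tag{10}$$

$$\psi(F+d)(d'-F)+\psi(F-d')(F+d)=(\psi_0-F\psi_1)(d+d')+\mathcal O(\omega(d)+\omega(d')). \tag{11}$$

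These follow from Taylor's theorem when $|d|,|d'|\le1$, and from the growth bound on $\psi$ otherwise. Using (10), $2p_1-1=c_0\epsilon+\mathcal O(\epsilon^2)$ and $|\epsilon|\le\sqrt\eta$, we get

$$\bar A_1=c_0\psi_0\epsilon+\tfrac12\psi_1\bar d+\mathcal O(\eta). \tag{12}$$

*(b) Inputs seen once, type 2.* By (9) and the choice of $T$,

$$p_2\mathbb EL_T(V_{2,+})+(1-p_2)\mathbb EL_T(V_{2,-})=\mathcal O(\eta).$$

The left side is at least $p_2^2\,\mathbb E\varphi(V_{2,+})+(1-p_2)^2\,\mathbb E\varphi(-V_{2,-})$. Since $\psi^2\le2\beta\varphi$, it follows that $\bar A_2=\mathcal O(\sqrt\eta)$.

*(c) Pairing with unseen inputs.* By (9), $e_{k,\circ}=\mathcal O(\lambda)$ for $k=1,2$. Hence $\|V_{k,\circ}-z_k\|_r=o(1)$ by (4).

Let $r'\in[2,\infty]$ be conjugate to $r$. The growth bound on $\psi$ and (4) give

$$\|A_s(V_{j,s})\|_{r'}=\mathcal O\big(|s|\,(1+(\mathbb E|V_{j,s}|^r)^{1/r'})\big)=\mathcal O_\epsilon\big(|s|\,(1+\sqrt{e_{j,s}})\big).$$

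For $s=\pm$ this is $\mathcal O_\epsilon(1)$. Since $\sum_{|s|\ge2}|s|^2H_j(s)=\mathcal O(\lambda^2)$, Cauchy–Schwarz and (9) give

$$\sum_{|s|\ge2}H_j(s)\,\|A_s(V_{j,s})\|_{r'}=\mathcal O_\epsilon(\lambda^{3/2}).$$

By Hölder's inequality, for any joint laws of the pairs $(V_{j,s},V_{k,\circ})$,

$$\mathbb E[A_\pm(V_{j,\pm})V_{k,\circ}]=z_k\mathbb EA_\pm(V_{j,\pm})+o(1),\qquad\sum_{|s|\ge2}H_j(s)\,\mathbb E|A_s(V_{j,s})V_{k,\circ}|=o(\lambda). \tag{13}$$

**Step 5: Two couplings.** Take two state vectors with histograms $H_j$ and $H_k$, and apply the same uniformly random permutation of the inputs to both. Let $x$ be a uniform input, and condition on its pair of states being $(s,s')$.

The first state vector together with $x$ is then uniform among arrangements of $H_j$ with a marked input in state $s$. Indeed, its law is permutation invariant, and permutations act transitively on these objects. So $f_x$ has the law of $V_{j,s}$, and likewise $f'_x$ has the law of $V_{k,s'}$. This requires no permutation invariance of $K$. By (3),

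$$\mathbb E[\alpha_xf'_x-\alpha'_xf_x]=0. \tag{14}$$

Call an input *occupied* if its state is not $\circ$. At most a fraction $\lambda$ of the inputs is occupied in each vector, so both couplings below exist.

*First coupling.* Take histograms $H_1$ and $H_2$, with no input occupied in both vectors. Equations (13) and (14) give $T\bar A_1=\epsilon\bar A_2+o(1)$. By (b) and $T>F$,

$$\bar A_1=\mathcal O(\eta)+o(1). \tag{15}$$

*Second coupling.* Take histogram $H_1$ for both vectors. Let a fraction $\chi=\min\{H_1(+),H_1(-)\}\ge\lambda/3$ of the inputs have the state pair $(+,-)$, and let no other input be occupied in both. Equations (13) and (14) give

$$\begin{aligned}o(\lambda)={}&\chi\,\mathbb E\big[\psi(V_{1,+})V_{1,-}+\psi(-V_{1,-})V_{1,+}\big]\\&+\epsilon\big(\lambda\bar A_1-\chi\mathbb E\psi(V_{1,+})\big)-\epsilon\big(\lambda\bar A_1+\chi\mathbb E\psi(-V_{1,-})\big).\end{aligned}$$

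The three terms come from inputs occupied in both vectors, in the first only, and in the second only. Divide by $\chi$ and apply (10) and (11):

$$(\psi_0-F\psi_1)\,\bar d=2\psi_0\epsilon+\mathcal O(\eta)+o(1).$$

Substituting into (12) yields

$$\bar A_1=a_1\epsilon+\mathcal O(\eta)+o(1). \tag{16}$$

Together, (15) and (16) give $|a_1\epsilon|\le\mathcal O(|\epsilon|^{3/2})+o(1)$. This is false once $|\epsilon|$, and then $\lambda$, are small enough. Hence every zero-centered learner has $E_1+E_2>\lambda\eta$.

**Step 6: Conclusion.** By (6) and Steps 3–5, there is $n_0$ such that for all $n\ge n_0$,

$$\Delta_n\ge\lambda\big(\tfrac12|\epsilon|^{3/2}-\mathcal O(\epsilon^2)\big),\qquad R_n^{\rm prox}-R_n^{\rm Bayes}=\mathcal O(\lambda\epsilon^2).$$

The parameters $\epsilon$ and $\lambda$ do not depend on $n$. This proves (i) for $n\ge n_0$. Taking $|\epsilon|$ small in terms of $C$ proves (ii).

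For $n<n_0$, use one input and one task, with $\Pr(y=1)=q(F)$. MetaProx attains the Bayes risk with center $F$ and $K\to0$. If all support labels are negative, (5) forces the score of every zero-centered learner to be at most $0$. Hence $\Delta_n\ge(1-q(F))^{n_0}D_F(0)>0$, which completes (i). ∎

**Corollary 1.** An analytic $\varphi$ that is quadratic on $(0,m)$ is quadratic everywhere, so Theorem 3 covers every non-quadratic case. A quadratic $\varphi$ satisfying Assumption 2 has the form $b(1-t/m)^2$ with $b>0$ and $m<\infty$. Then $\varphi(y\hat y)=b(y-\hat y/m)^2$. After rescaling centers and kernels, its gap is $b$ times the gap for the square loss, and Theorem 2 applies. ∎
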